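# A Short Proof of the Multiresolution Theorem for Refinable Kernels

Claude

*Autonomous unpublished manuscript*

## Abstract

Xu and Zhang characterized, in terms of a feature map, the refinable kernels and the reproducing kernel Hilbert spaces that have a multiresolution analysis. We give a short, self-contained proof of their characterization under the original hypotheses. All scales are parametrized by one feature space. A single identity then settles the nesting of the scales in both directions, and a distance formula does the same for their intersection. The formula also yields a scalar test for trivial intersection. With this test we remove two conditions from the multiresolution theorem for kernels built from refinable functions.

**Keywords:** refinable kernels, feature maps, multiresolution analysis, reproducing kernel Hilbert spaces, isometries, Riesz bases

## 1. Introduction

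The aim of this paper is to simplify the proof of the central result of Xu and Zhang (2007). We take this to be their characterization of multiresolution analysis (Theorem 22 there), together with the characterization of refinable kernels on which it rests (Theorem 6 there). Their theory was later extended to pairs of kernels (Xu and Zhang, 2009), to operator-valued kernels (Zhang et al., 2012) and to non-isometric inclusions (Zhang and Zhao, 2011). The last two papers refer to the 2007 argument for their feature map characterizations, and we know of no simpler proof in the literature.

We first recall the setting. A kernel method learns a function on an input space $X$ by searching in the reproducing kernel Hilbert space (RKHS) of a *kernel*, that is, a positive semi-definite function $K:X\times X\to\mathbb C$. This space, $\mathcal H_K$, is the unique Hilbert space of functions on $X$ such that

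$$K(\cdot,x)\in\mathcal H_K\quad\text{and}\quad f(x)=(f,K(\cdot,x))_{\mathcal H_K},\qquad x\in X,\ f\in\mathcal H_K \tag{1}$$

(Aronszajn, 1950). Inner products are linear in the first argument. When more data arrive, one would like to enlarge the search space by rescaling $K$, without changing the norms of the functions already present. Accordingly, we write $\mathcal H\preceq\mathcal H'$ if $\mathcal H\subseteq\mathcal H'$ and the two norms, or equivalently the two inner products, agree on $\mathcal H$. The theorem describes when the rescaled spaces are nested in this sense, have trivial intersection, and admit a Riesz basis of kernel functions.

Our proof uses only the defining property (1) and elementary facts about adjoints and orthogonal projections. Its ingredients have precedents. Lemma 1 is classical (see Saitoh, 1983). The identity in Theorem 2 is a form of the familiar action of the adjoint of a composition operator on kernel functions (see Paulsen and Raghupathi, 2016). The ranges of the powers of an isometry are the subject of the Wold decomposition (see Halmos, 1961), whose connection with multiresolution analysis is described by Dutkay and Jorgensen (2005). We prove what we need and invoke none of these results.

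There are five further sections. Section 2 treats refinability, and Section 3 completes the proof of the main theorem, Theorem 3. Sections 4 and 5, which are not needed for that proof, apply the method to translation invariant kernels and to kernels built from refinable functions. Section 6 compares the argument with the original one and records what it borrows from it.

## 2. A Characterization of γ-Refinable Kernels

In this section we decide when consecutive scales are nested. Fix a kernel $K$ on $X$, a bijection $\gamma:X\to X$ with iterates $\gamma_n$, $n\in\mathbb Z$, and a constant $\lambda>0$. Set

$$K_n(x,y):=\lambda^nK(\gamma_n(x),\gamma_n(y)),\qquad x,y\in X.$$

The kernel $K$ is *γ-refinable* (with constant $\lambda$) if $\mathcal H_K\preceq\mathcal H_{K_1}$. All equivalences below hold for each fixed $\lambda$, and hence also when $\lambda$ is only required to exist.

Let $\Phi$ be a *feature map* for $K$ with dense span, that is, a map from $X$ to a Hilbert space $\mathcal W$ with

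$$K(x,y)=(\Phi(x),\Phi(y))_{\mathcal W},\quad x,y\in X,\qquad\text{and}\qquad\overline{\operatorname{span}}\,\Phi(X)=\mathcal W. \tag{2}$$

Every kernel has one, for instance $x\mapsto K(x,\cdot)\in\mathcal H_{\overline K}$. Since $\gamma_n$ is onto, $\Phi_n:=\lambda^{n/2}\Phi\circ\gamma_n$ is a feature map for $K_n$ with dense span in the same space $\mathcal W$. We parametrize all scales by $\mathcal W$ through

$$U_nu:=(\Phi_n(\cdot),u)_{\mathcal W},\qquad u\in\mathcal W,\ n\in\mathbb Z.$$

**Lemma 1** *Each $U_n$ is a conjugate-linear isometry of $\mathcal W$ onto $\mathcal H_{K_n}$, and it sends $\Phi_n(x)$ to $K_n(\cdot,x)$.*

**Proof** By density, $U_n$ is injective. Its range is therefore a Hilbert space under $(U_nu,U_nv):=(v,u)_{\mathcal W}$. The range contains $U_n\Phi_n(x)=K_n(\cdot,x)$, and

$$(U_nu,K_n(\cdot,x))=(\Phi_n(x),u)_{\mathcal W}=(U_nu)(x).$$

By (1), it is $\mathcal H_{K_n}$. ∎

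We can now relate nesting to the *refinement equation*

$$\lambda^{-1/2}\,\Phi\circ\gamma_{-1}=T\Phi, \tag{3}$$

in which $T$ is a bounded linear operator on $\mathcal W$. By (2), at most one such operator exists.

**Theorem 2** *Assume (2) and let $n\in\mathbb Z$. Then $\mathcal H_{K_{n-1}}\preceq\mathcal H_{K_n}$ if and only if (3) holds for a bounded linear operator $T$ whose adjoint $T^*$ is isometric. In that case $U_{n-1}=U_nT^*$.*

**Proof** By Lemma 1, the inclusion holds if and only if $U_{n-1}=U_nS$ for a linear isometry $S$ on $\mathcal W$. Indeed, given the inclusion, take $S:=U_n^{-1}U_{n-1}$. Given $S$, each function $U_{n-1}u=U_nSu$ lies in both spaces and has norm $\|u\|_{\mathcal W}$ in both. Now write $S=T^*$. For any bounded $T$,

$$(U_{n-1}u-U_nT^*u)(x)=\lambda^{n/2}\big((\Phi_{-1}-T\Phi)(\gamma_n(x)),\,u\big)_{\mathcal W}. \tag{4}$$

This vanishes for all $u$ and $x$ exactly when (3) holds. ∎

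The case $n=1$ is Theorem 6 of Xu and Zhang (2007). Since the condition on $T$ does not involve $n$, nesting at one scale implies nesting at every scale.

## 3. Multiresolution Analysis

This section contains the main theorem. Following Xu and Zhang (2007), we say that $\mathcal H_K$ has a *multiresolution analysis* if

- (M1) $\cdots\preceq\mathcal H_{K_{-2}}\preceq\mathcal H_{K_{-1}}\preceq\mathcal H_K$,
- (M2) $\bigcap_{n\in\mathbb N}\mathcal H_{K_{-n}}=\{0\}$,
- (M3) $\{K(\cdot,z):z\in\mathcal Z\}$ is a Riesz basis for $\mathcal H_K$ for some countable $\mathcal Z\subseteq X$.

We write $\mathcal N(B)$ for the null space of an operator $B$.

**Theorem 3** *Assume (2). Then $\mathcal H_K$ has a multiresolution analysis if and only if*

- *(F1) equation (3) holds for a bounded linear operator $T$ with $T^*$ isometric,*
- *(F2) $\lim_{n\to\infty}\|T^nu\|_{\mathcal W}=0$ for every $u\in\mathcal W$,*
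- *(F3) $\Phi(\mathcal Z)$ is a Riesz basis for $\mathcal W$ for some countable $\mathcal Z\subseteq X$.*

**Proof** Conditions (M1) and (F1) are equivalent by Theorem 2. Conditions (M3) and (F3) are equivalent because $U_0\Phi(z)=K(\cdot,z)$, and a surjective conjugate-linear isometry preserves Riesz bases.

It remains to compare (M2) and (F2) when (F1) holds. By Theorem 2, $U_{-n}=U_0(T^*)^n$ for $n\in\mathbb N$. As $(T^*)^n$ is an isometry, its range is closed and equals $\mathcal N(T^n)^\perp$, and $(T^*)^nT^n$ is the orthogonal projection onto that range. Hence

$$\mathcal H_{K_{-n}}=U_0\big(\mathcal N(T^n)^\perp\big),\qquad \|T^nu\|_{\mathcal W}=\|(T^*)^nT^nu\|_{\mathcal W}=\operatorname{dist}\big(u,\mathcal N(T^n)\big).$$

The subspaces $\mathcal N(T^n)$ increase with $n$. Denoting their union by $\mathcal M$, we obtain

$$\bigcap_{n\in\mathbb N}\mathcal H_{K_{-n}}=U_0(\mathcal M^\perp),\qquad \lim_{n\to\infty}\|T^nu\|_{\mathcal W}=\operatorname{dist}(u,\mathcal M). \tag{5}$$

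Thus (M2) and (F2) both say that $\mathcal M$ is dense in $\mathcal W$. ∎

The proof of the main theorem ends here. It also contains two other results of Xu and Zhang (2007). Their Theorem 9 is given by (5), since $\mathcal M^\perp$ is the intersection of the ranges of the $(T^*)^n$. Their Theorem 7, that the inclusions are proper exactly when $T$ is not injective, follows from $\mathcal H_{K_{n-1}}=U_n(\mathcal N(T)^\perp)$.

Evaluating the distance formula at a feature vector gives a test that involves no operator.

**Corollary 4** *A γ-refinable kernel $K$ satisfies (M2) if and only if*

$$\lim_{n\to\infty}\lambda^{-n}K(\gamma_{-n}(x),\gamma_{-n}(x))=0\qquad\text{for all }x\in X.$$

**Proof** Iterating (3) gives $T^n\Phi=\Phi_{-n}$. By (5), the limit equals $\operatorname{dist}(\Phi(x),\mathcal M)^2$. By (2), these distances all vanish if and only if $\mathcal M$ is dense. ∎

Monotone limits of kernels go back to Aronszajn (1950). Tian (2026) uses the diagonal in a related way, to control increasing sequences of pulled-back kernels.

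## 4. Translation Invariant Kernels

In this section and the next, $X=\mathbb R^d$ and $\gamma(x)=2x$. Let $w\in L^1(\mathbb R^d)$ be nonnegative and nonzero, and set

$$K(x,y):=\int_{\mathbb R^d}e^{i(x-y,t)}w(t)\,dt,\qquad \Omega:=\{w>0\},\qquad w_1:=\lambda2^{-d}w(\cdot/2).$$

The first assertion below is Theorem 23 of Xu and Zhang (2007). For general measures, see Xu and Zhang (2009).

**Theorem 5** *The kernel $K$ is refinable if and only if $w=\chi_\Omega w_1$ almost everywhere. In that case $\Omega\subseteq2\Omega$ up to a null set, and (M2) holds if and only if $\lambda>1$.*

**Proof** Take $\mathcal W:=L^2(w\,dt)$ and $\Phi(x):=e^{i(x,\cdot)}$. The map $Du:=\lambda^{-1/2}u(\cdot/2)$ is unitary from $\mathcal W$ onto $L^2(w_1dt)$, and

$$(U_0u)(x)=\int e^{i(x,t)}\,\overline{u(t)}\,w(t)\,dt,\qquad (U_1u)(x)=\int e^{i(x,t)}\,\overline{(Du)(t)}\,w_1(t)\,dt.$$

The Fourier transform is injective on $L^1(\mathbb R^d)$, so (2) holds. For the same reason, $U_0=U_1S$ for a linear isometry $S$ if and only if there is a linear isometry $J=DS$ from $\mathcal W$ to $L^2(w_1dt)$ with $uw=(Ju)w_1$ a.e. for each $u$.

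If $w=\chi_\Omega w_1$, take $Ju:=\chi_\Omega u$. Conversely, let $J$ exist. The choice $u=1$ shows that $w_1>0$ a.e. on $\Omega$, that is, $\Omega\subseteq2\Omega$ up to a null set. The isometry of $J$ then reads $\int_\Omega|u|^2w^2/w_1=\int_\Omega|u|^2w$. Letting $u$ range over indicator functions gives $w=w_1$ a.e. on $\Omega$.

The last assertion follows from Corollary 4, because $K(x,x)$ is a positive constant. ∎

## 5. Kernels Built from Refinable Functions

For our second class of kernels, Corollary 4 gives both a shorter proof and a stronger statement. Let $\varphi\ne0$ be continuous and compactly supported on $\mathbb R^d$, with

$$\varphi(\cdot/2)=\sum_{n\in\mathbb Z^d}h_n\varphi(\cdot-n)$$

for a finitely supported sequence $h$. Let $A$ be a bounded positive operator on $\ell^2:=\ell^2(\mathbb Z^d)$ with a bounded inverse. Define

$$\Psi(x):=[\varphi(x-n):n\in\mathbb Z^d],\qquad K(x,y):=(A\Psi(x),\Psi(y))_{\ell^2}.$$

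We also need the bounded operator $H$ on $\ell^2$ and the trigonometric polynomials $q_x$ given by

$$H_{m,n}:=h_{n-2m},\qquad q_x(t):=\sum_{n\in\mathbb Z^d}\varphi(x+n)e^{i(n,t)}.$$

**Theorem 6** *The kernel $K$ is refinable if and only if*

$$HA^{-1}H^*A=\lambda I. \tag{6}$$

*In that case $\lambda\ge2^d$ and (M2) holds. Moreover, $\mathcal H_K$ has a multiresolution analysis with $\mathcal Z=\mathbb Z^d$ if and only if (6) holds and $q_0$ has no zeros.*

**Proof** Identify $\ell^2$ with $L^2([0,2\pi]^d)$, with normalized measure, through $c\mapsto\sum_nc_ne^{-i(n,\cdot)}$. Then $\Psi(x+m)$ becomes $e^{-i(m,\cdot)}q_x$, and Parseval's identity gives

$$\sum_{m\in\mathbb Z^d}|(g,\Psi(x+m))|^2=\|g\,\overline{q_x}\|^2. \tag{7}$$

If $\varphi(x)\neq0$, then $q_x\ne0$ a.e., so (7) shows that $\Psi(\mathbb R^d)$ has dense span. Hence $\Phi:=A^{1/2}\Psi$ satisfies (2). Since $\Psi(\cdot/2)=H\Psi$, equation (3) holds with $T=\lambda^{-1/2}A^{1/2}HA^{-1/2}$. The equation $TT^*=I$ is equivalent to (6), so Theorem 2 proves the first assertion.

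Assume (6). We have $U_0u=\sum_n\overline{(A^{1/2}u)_n}\,\varphi(\cdot-n)$, and the number of nonzero terms at a point is uniformly bounded. The Cauchy–Schwarz inequality therefore gives $\|U_0u\|_{L^2(\mathbb R^d)}\le C\|u\|_{\ell^2}$ for a constant $C$. As $U_{-j}u=\lambda^{-j/2}(U_0u)(2^{-j}\cdot)$, we get for all $j\in\mathbb N$

$$(2^d/\lambda)^{j/2}\|U_0u\|_{L^2(\mathbb R^d)}=\|U_{-j}u\|_{L^2(\mathbb R^d)}=\|U_0(T^*)^ju\|_{L^2(\mathbb R^d)}\le C\|u\|_{\ell^2}.$$

For $u\ne0$ the continuous function $U_0u$ is nonzero, which forces $\lambda\ge2^d$. Since $K(x,x)$ is bounded, Corollary 4 yields (M2).

Finally, (F3) holds with $\mathcal Z=\mathbb Z^d$ exactly when the vectors $\Psi(m)$, $m\in\mathbb Z^d$, form a Riesz basis. If they do, the lower frame bound and (7) show that $|q_0|$ is bounded away from zero a.e., and hence everywhere by continuity. Conversely, if $q_0$ has no zeros, multiplication by $q_0$ is boundedly invertible and carries the orthonormal basis $e^{-i(m,\cdot)}$ to these vectors. ∎

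Theorems 42 and 44 of Xu and Zhang (2007) assume in addition that $HH^*=\lambda I$, and their criterion includes the condition that $h_n\neq0$ for some $n\notin2\mathbb Z^d$. Theorem 6 needs neither.

To recover their statements, we check that their assumption already implies their condition. Suppose that $HH^*=\lambda I$ and that $h$ is supported in $2\mathbb Z^d$. Let $a$ and $b$ be the first and last points of its support in lexicographic order. Then $(HH^*)_{(b-a)/2,\,0}=h_a\overline{h_b}\neq0$, so $a=b$ and $\varphi(\cdot/2)=h_a\varphi(\cdot-a)$. The set $E:=\{\varphi\neq0\}$ then satisfies $2^d|E|=|E|$, which contradicts $0<|E|<\infty$. The exceptional case of their Theorem 42 therefore never occurs.

## 6. Discussion and Conclusions

We end by comparing the two proofs. In this section, "XZ" marks the numbering of Xu and Zhang (2007).

XZ Theorem 22 rests on seven earlier results: Theorem 1, Proposition 2, Theorem 4, Lemma 5 (quoted there from the literature), and Theorems 6, 9 and 13. We retain three ideas from that chain. The isometry $S$ occurs in the necessity half of XZ Theorem 6, the subspace $\mathcal M$ occurs in one half of XZ Theorem 9, and the transfer of Riesz bases is that of XZ Theorem 13. The savings are as follows.

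- **No transport between scales.** The original proof computes each $\mathcal H_{K_n}$ by a change of variables and then moves the inclusion from scale to scale (XZ Theorem 1 and Proposition 2). Here $n$ simply drops out of the condition given by (4).
- **No auxiliary characterization.** The original sufficiency proof passes through XZ Theorem 4, which requires approximation by kernel functions, a Cauchy sequence and the identification of two limits. Identity (4) can be read in both directions, so Theorem 2 needs none of this.
- **No estimates.** XZ Theorem 9 uses a Cauchy–Schwarz estimate for one implication and an $\varepsilon$-approximation for the other. The equalities (5) give both implications and the value of the limit.
- **A scalar test in applications.** Corollary 4, with the bound $\lambda\ge2^d$, replaces the Fourier analysis of the powers of $H$, the study of an equality case and the dominated convergence argument in XZ Theorem 42.

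Although we bypassed XZ Theorem 4, it too follows quickly from (1). Put $L:=K_{-1}$. After the substitution $K(\gamma_{-1}(\cdot),x)=\lambda L(\cdot,\gamma(x))$, that theorem says that $K$ is γ-refinable if and only if

$$L(\cdot,x)\in\mathcal H_K\quad\text{and}\quad(L(\cdot,y),L(\cdot,x))_{\mathcal H_K}=L(x,y),\qquad x,y\in X.$$

By Theorem 2, refinability is equivalent to $\mathcal H_L\preceq\mathcal H_K$, which implies these conditions. Conversely, assume them, and let $V$ be the closed span of the functions $L(\cdot,y)$ in $\mathcal H_K$. The continuous functional $f\mapsto f(x)-(f,L(\cdot,x))_{\mathcal H_K}$ vanishes on these functions and hence on $V$. By (1), $V=\mathcal H_L$ with equal norms.

In summary, the multiresolution theorem follows from the definition of an RKHS and the identities (4) and (5).
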